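# STRUCTURED CONVEX OPTIMIZATION WITHOUT LAGRANGE MULTIPLIERS: A FULL-SPLITTING ALGORITHM WITH OPTIMAL LEADING COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $h(x)+g(x)+f(w)$ subject to $Kx=w$, where the three functions are convex, $\nabla h$ is $L$-Lipschitz, and $f$ and $g$ are accessed through proximity operators and values. The goal is a point whose objective value exceeds the optimum by at most $\varepsilon$ and whose feasibility violation is at most $\delta$. Existing primal-dual bounds depend polynomially on a Lagrange multiplier, and level-set methods avoid this at the price of a logarithmic factor. We show that neither cost is necessary. Suppose that a solution lies within distance $R$ of the starting point and that the dual problem is feasible; it may have no solution, and there may be a duality gap. Our deterministic full-splitting algorithm needs $\mathcal O(R\sqrt{L/\varepsilon}+k^3)$ gradients and $\mathcal O(\|K\|R/\delta+k^3)$ products with $K$ and $K^\top$. The dual problem enters only through $k$, which is doubly logarithmic in a supplied sensitivity bound and in the tolerances. Both leading terms are optimal for deterministic methods in high dimension, even when the multiplier is zero. The main device is a weighted-median search that serves all penalty parameters on a geometric grid at the cost of one. Two adaptive variants keep the total number of oracle calls and need no sensitivity bound: one requires only $R$, the other only $L$ and $\|K\|$.

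**Key words:** *structured convex optimization, full-splitting, oracle complexity, function value residual, feasibility violation, Lagrange multiplier*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

---

## 1 Introduction

Let $K:\mathbb R^q\to\mathbb R^p$ be linear, let $f:\mathbb R^p\to(-\infty,+\infty]$ and $g:\mathbb R^q\to(-\infty,+\infty]$ be closed proper convex functions, and let $h:\mathbb R^q\to\mathbb R$ be convex with $L$-Lipschitz gradient. We consider

$$\min_{x\in\mathbb R^q}\ h(x)+g(x)+f(Kx). \tag{1.1}$$

Writing $z=(x,w)$, we put (1.1) in the constrained form

$$\Phi^*:=\min_z\big\{\Phi(z):=h(x)+g(x)+f(w)\ \big|\ r(z):=Kx-w=0\big\}. \tag{1.2}$$

Its dual function is $D(y)=\inf_z\{\Phi(z)+\langle y,r(z)\rangle\}$, and a Lagrange multiplier is a point $\bar y$ with $D(\bar y)=\Phi^*$.

Zhou, Chang and Yang [21] advocate measuring the progress of splitting algorithms by the function value residual and the feasibility violation in (1.2). These quantities have different units, so we give each its own tolerance. For $\varepsilon,\delta>0$, we call $z$ an *$(\varepsilon,\delta)$-solution* if

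$$\Phi(z)-\Phi^*\le\varepsilon\qquad\text{and}\qquad\|r(z)\|\le\delta. \tag{1.3}$$

The first condition is one-sided. If a multiplier exists, (1.3) also gives $\Phi(z)-\Phi^*\ge-\|\bar y\|\delta$. A bound on the absolute value of the residual must in general involve $\|\bar y\|$ [15].

We work under the following assumption, which contains no constraint qualification.

**Assumption 1.1.** (i) Products with $K$ and $K^\top$, the gradient of $h$, the proximity operators of positive multiples of $f$ and $g$, and the values of the three functions can be computed. (ii) Problem (1.1) has a solution $\bar x$, and $\Phi^*$ is finite. (iii) $D(y)>-\infty$ for some $y$.

Item (iii) holds, for instance, if $\Phi$ is bounded below, if $\operatorname{dom}g$ is bounded, or if a multiplier exists. Define the *sensitivity* $\Lambda$ as the smallest nonnegative number such that

$$\Phi(z)\ge\Phi^*-\Lambda\|r(z)\|\qquad\text{whenever }\|r(z)\|\ge\delta. \tag{1.4}$$

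It is finite, because $\Phi(z)\ge D(y)-\|y\|\|r(z)\|$ implies

$$\Lambda\le\|y\|+(\Phi^*-D(y))/\delta\qquad\text{for every }y. \tag{1.5}$$

In particular, $\Lambda\le\|\bar y\|$ when a multiplier exists.

Our main result is Theorem 3.5. Given a starting point $x_0$, the constant $L$, and bounds $R\ge\|\bar x-x_0\|$, $\kappa\ge\|K\|$ and $\bar\Lambda\ge\Lambda$, an $(\varepsilon,\delta)$-solution can be found with

$$\mathcal O\Big(R\sqrt{L/\varepsilon}+k^3\Big)\ \text{ gradients}\qquad\text{and}\qquad\mathcal O\Big(\frac{\kappa R}{\delta}+k^3\Big)\ \text{ products with }K,K^\top, \tag{1.6}$$

where $k=\mathcal O(\ln\ln(16+\bar\Lambda\delta/\varepsilon))$. The number of proximal steps is of the order of the sum of these bounds.

The first leading term in (1.6) is the complexity of minimizing $h$ alone. The second is the complexity of solving a linear system $Kx=b$ alone. Thus, up to the additive term, coupling the two tasks costs only a constant factor, however large the multiplier is and even if there is none.

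### 1.1 Related algorithms

The extended golden ratio primal-dual algorithm (E-GRPDA) of [21] reads

$$\begin{cases}x^c_{n+1}=\frac{\psi-1}{\psi}x_n+\frac1\psi x^c_n,\\ x_{n+1}=\operatorname{Prox}_{\tau g}\big(x^c_{n+1}-\tau K^\top y_n-\tau\nabla h(x_n)\big),\\ w_{n+1}=\operatorname{Prox}_{f/\sigma}(y_n/\sigma+Kx_{n+1}),\\ y_{n+1}=y_n+\sigma(Kx_{n+1}-w_{n+1}).\end{cases} \tag{1.7}$$

Its averaged iterates $\tilde z_N$ converge at the rate $\mathcal O(1/N)$ in both measures, with a constant containing $\|\bar y\|^2/\sigma$. This dependence is built into the method, since $r(\tilde z_N)=(y_N-y_0)/(\sigma N)$.

The rates for the methods of Chambolle and Pock [4], Condat [6] and Yan [20] also rest on a saddle point, as do the recent refinements [7, 17]. Acceleration [5] and sliding [9, 10] reduce the number of gradients to $\mathcal O(R\sqrt{L/\varepsilon})$. They use on the order of $\|K\|R\nu/\varepsilon$ products, where $\nu$ is a supplied bound on the dual variable. In practice, the ratio of the primal and dual step sizes is adjusted heuristically [1].

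The closest earlier results are those that trade the multiplier for a scalar search. They include the constrained level method of Lemaréchal, Nemirovskii and Nesterov [11], the scheme in [14, Section 2.3], the multistage Mirror Prox method of He, Juditsky and Nemirovski [8], and the level-set methods of Aravkin et al. [2]. Each solves a sequence of subproblems, and the complexity is multiplied by a logarithmic factor.

Bisection on a geometric grid, used by Carmon and Hinder [3] to tune step sizes, reduces such a factor to a double logarithm; for (1.2) this follows from Lemma 3.2 below. To our knowledge, no earlier method reaches the leading terms of (1.6) without an unbounded factor.

We remove the factor by never solving an individual subproblem to full accuracy in the main loop. All penalty parameters share a sequence of short runs. Several ingredients are borrowed:

- Algorithm 2.1 combines the extrapolation of [4] and Nesterov's averaging [14] by a form of sliding [9, 10].
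- The updates of the centers are extragradient steps in the style of Solodov and Svaiter [18].
- The weights come from the weighted majority algorithm [12] and from binary search with lies [16].
- MetaGrad [19] also lets many learners share one oracle call.

The new part is the way a run is chosen from the weights, and the proof that every run then advances the weighted collection of penalty parameters.

### 1.2 Notation and preliminaries

We write $\operatorname{Prox}_\varphi(u)=\arg\min_x\{\varphi(x)+\frac12\|x-u\|^2\}$ and $t^+=\max\{t,0\}$. The projection onto the closed unit ball is $\Pi$, and $\iota_C$ is the indicator function of $C$. All constants hidden in $\mathcal O(\cdot)$ are absolute. We often use the identity

$$2\langle u-v,u-w\rangle=\|u-v\|^2+\|u-w\|^2-\|v-w\|^2. \tag{1.8}$$

An *$h$-call* evaluates $h$ or $\nabla h$. A *$K$-call* is a product with $K$ or $K^\top$, or a proximal step or value of $f$. A *$g$-call* is a proximal step or value of $g$.

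Given $R,\kappa>0$, substitute $x_0+Rx$ for $x$ and $Kx_0+\kappa Rw$ for $w$. Replace $K$ by $K/\kappa$, and multiply the objective by $\delta/(\kappa R\varepsilon)$. In this *normalized problem*, $\|\bar x\|\le1$, $\|K\|\le1$, and both tolerances equal $\eta:=\delta/(\kappa R)$. Its Lipschitz constant $L'$ and sensitivity $\Lambda'$ satisfy

$$L'/\eta=LR^2/\varepsilon,\qquad\Lambda'=\Lambda\delta/\varepsilon. \tag{1.9}$$

Each oracle call for the normalized problem is one call for the original problem. All algorithms in Section 2 and all lemmas in Section 3 refer to the normalized problem.

Fix an integer $m\ge1$ and put

$$k=\max\{2,\ln m\},\qquad\nu_j=(5/4)^j\quad(0\le j\le m).$$

A point $z$ is *superoptimal* if $\Phi(z)\le\Phi^*$. For $d>0$, it is *$(j,d)$-good* if

$$\Phi(z)+\nu_j\big(\|r(z)\|-d\big)\le\Phi^*. \tag{1.10}$$

This is the type of estimate obtained in [21, (3.21)], for the penalty parameter $\nu_j$.

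### 1.3 Organization

Section 2 describes the algorithm, and Section 3 proves its complexity bound. Section 4 treats unknown constants. Section 5 gives lower bounds and two examples for E-GRPDA, and Section 6 concludes.

## 2 The algorithm

The basic procedure is applied to an objective of the form

$$\Psi(z)=\sum_{i=1}^I\varphi_i(x)+\lambda g(x)+\lambda f(w),$$

where $\lambda>0$ and each $\varphi_i$ is convex with $L_i$-Lipschitz gradient. It builds a piecewise constant path $x(t)$ on $[0,1)$. Each term is refreshed on its own clock, and clock $0$ belongs to $f\circ K$.

**Algorithm 2.1 (Sliding run).**

**Step 0.** Given $\Psi$, $a>0$ and a center $(u,v)\in\mathbb R^q\times\mathbb R^p$, let $M=\sum_{i\ge1}L_i^{1/3}$ and

$$\begin{aligned}n_0&=1+\lfloor4a\rfloor,&c_0&=1/n_0,&t_{0,l}&=l/n_0,\\ n_i&=1+\lfloor4\sqrt{aM}\,L_i^{1/3}\rfloor,&c_i&=4L_i/n_i^2,&t_{i,l}&=(l/n_i)^2\qquad(i\ge1).\end{aligned}$$

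For $1\le l\le n_i$, block $(i,l)$ is the interval $[t_{i,l-1},t_{i,l})$. Its length is $\Delta_{i,l}$, and $x_{i,l}$ denotes the mean of $x(t)$ over it. Set $x_{0,-1}=u$, $x_{i,0}=u$ for all $i$, and $y_0=v$.

**Step 1.** Visit the starting times of the blocks in increasing order. When block $(0,l)$ starts, compute

$$\hat y_l=y_{l-1}+K(2x_{0,l-1}-x_{0,l-2}),\quad w_l=\operatorname{Prox}_{\lambda f}(\hat y_l),\quad y_l=\hat y_l-w_l,\quad s_{0,l}=K^\top y_l.$$

When block $(i,l)$ with $i\ge1$ starts, compute

$$\xi_{i,l}=\frac1{t_{i,l}}\Big(\int_0^{t_{i,l-1}}x(t)\,dt+\Delta_{i,l}\,x_{i,l-1}\Big),\qquad s_{i,l}=\nabla\varphi_i(\xi_{i,l}).$$

Then, until the next starting time, let

$$x(t)=\arg\min_x\Big\{\lambda g(x)+\sum_{i=0}^I\Big(\langle s_{i,l},x\rangle+\frac{c_i}{2\Delta_{i,l}}\|x-x_{i,l-1}\|^2\Big)\Big\}, \tag{2.1}$$

where $l$ is the current block of clock $i$ in each summand. This is one proximal step of $g$. Let $\chi(t)\in\partial(\lambda g)(x(t))$ be the subgradient given by its optimality condition.

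**Step 2.** Return $z=(x,w)$, where $x=\int_0^1x(t)\,dt$ and $w=c_0\sum_lw_l$. Also return the affine function $\ell=\ell_g+\sum_{i=0}^I\ell_i$, where

$$\begin{aligned}\ell_g(\cdot)&=\int_0^1\big[\lambda g(x(t))+\langle\chi(t),\cdot-x(t)\rangle\big]dt,\\ \ell_0(\cdot)&=c_0\sum_l\big[\lambda f(w_l)+\langle y_l,K\cdot-\,w_l\rangle\big],\\ \ell_i(\cdot)&=\sum_l\Delta_{i,l}\big[\varphi_i(\xi_{i,l})+\langle s_{i,l},\cdot-\xi_{i,l}\rangle\big]\qquad(i\ge1).\end{aligned}$$

For the output of a run we write $r=r(z)$ and $e=\nabla\ell$. The *direct run for $(j,d)$* is Algorithm 2.1 with $\Psi=\Phi/\nu_j$, $I=1$, $L_1=L'$, $u=0$, $v=0$ and $a=1/(2d)$.

The next procedure turns good points into a superoptimal one.

**Algorithm 2.2 (Merge at level $d$).** Let $z_0,\dots,z_m$ be given, and put $\rho_j=\|r(z_j)\|$.

**Step 1.** If $\rho_0\le d$, return $z_0$. Otherwise, if $\rho_m>d$, return $z_m$.

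**Step 2.** Find by bisection an index $j$ with $\rho_j>d\ge\rho_{j+1}$. Return $\vartheta z_j+(1-\vartheta)z_{j+1}$, where $\vartheta\in[0,1)$ solves

$$\vartheta(\rho_j-d)=\tfrac54(1-\vartheta)(d-\rho_{j+1}).$$

Only $\mathcal O(k)$ of the points are inspected.

The central procedure starts from a superoptimal point $\hat z$ with $\|r(\hat z)\|=3d/2$ and produces a $(j,d)$-good point for every $j\ge1$. Each index keeps two scores. The primal score $A_j$ collects evidence that $\hat z$ is already good for $j$. The dual score $B_j$ collects evidence that a running average $\zeta_j$ is good for $j$.

**Algorithm 2.3 (Shared search).**

**Step 0.** Let $\hat\Phi=\Phi(\hat z)$, $b=1/(4k^2)$ and $a=2b/d$. For $1\le j\le m$, set

$$u_j=0,\quad v_j=0,\quad\zeta_j=\hat z,\quad\theta_j=1/b,\quad A_j=B_j=0.$$

Call $j$ *small* if $\nu_j<k^2$, and *large* otherwise.

**Step 1.** Let $J=\{j:A_j\le\frac12,\ B_j\le\frac32\}$ be the set of active indices. If $J$ is empty, go to Step 4. Otherwise, let $\pi$ be the probability vector on $J$ with $\pi_j\propto e^{-k(A_j+B_j)}$. Choose $j_*\in J$ such that both $\{j\le j_*\}$ and $\{j\ge j_*\}$ have $\pi$-mass at least $\frac12$. Let $\pi^-$ and $\pi^+$ be $\pi$ conditioned on these two sets, respectively.

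**Step 2.** With $\xi_j$ denoting the $x$-part of $\zeta_j$, define

$$h_j(x)=(\theta_j+1)\,h\Big(\frac{\theta_j\xi_j+x}{\theta_j+1}\Big)-\theta_jh(\xi_j)\quad\text{for small }j,\qquad h_j=h\quad\text{for large }j.$$

Put $\Phi_j(z)=h_j(x)+g(x)+f(w)$. Run Algorithm 2.1 with the parameter $a$ and

$$u=\sum_j\pi_j^-u_j,\qquad v=\sum_j\pi^+_jv_j,\qquad\Psi=\sum_j\frac{\pi_j^+}{\nu_j}\Phi_j,\qquad\lambda=\sum_j\frac{\pi^+_j}{\nu_j}. \tag{2.2}$$

Use one smooth term $\pi_j^+h_j/\nu_j$, with constant $bL'/\nu_j$, for each small $j$. Use a single smooth term, with constant $4bL'$, for all large $j$ together.

**Step 3.** For every $j\in J$, compute the gains

$$\alpha_j=a\big(\ell(u_j)-\lambda\hat\Phi\big)-b\lambda\nu_j-\frac{a^2}2\|e\|^2, \tag{2.3}$$

$$\beta_j=2b+\frac a{\nu_j}\big(\hat\Phi-\Phi_j(z)\big)-a\langle v_j,r\rangle-\frac{a^2}2\|r\|^2. \tag{2.4}$$

If $\alpha_j>0$, set $A_j\leftarrow A_j+\alpha_j$ and $u_j\leftarrow\Pi(u_j-ae)$. If $\beta_j>0$, set

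$$B_j\leftarrow B_j+\beta_j,\quad v_j\leftarrow\Pi(v_j+ar),\quad\zeta_j\leftarrow\frac{\theta_j\zeta_j+z}{\theta_j+1},\quad\theta_j\leftarrow\theta_j+1.$$

This completes one *round*. Go to Step 1.

**Step 4.** For each $j\ge1$, return $z_j=\hat z$ if $A_j>\frac12$, and $z_j=\zeta_j$ otherwise.

The functions $h_j$ prevent the restarts from destroying acceleration. Since $\theta_j\ge1/b$, the gradient of $h_j$ is $bL'$-Lipschitz for small $j$. Since $1/\nu_j\le4b$ for large $j$, the constants specified in Step 2 are all valid. By convexity, for every $j$ and $z$,

$$\Phi_j(z)\le\Phi(z),\qquad(\theta_j+1)\,\Phi\Big(\frac{\theta_j\zeta_j+z}{\theta_j+1}\Big)\le\theta_j\Phi(\zeta_j)+\Phi_j(z). \tag{2.5}$$

We can now state the complete method.

**Algorithm 2.4 (Main algorithm).**

**Step 0.** Given $x_0,R,\kappa,L,\varepsilon,\delta$ and $m$, normalize the problem.

**Step 1.** Obtain $z_0$ from the direct run for $(0,\eta/2)$. If $\|r(z_0)\|\le\eta$, return $z_0$.

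**Step 2.** Set $d=k^2\eta$ and obtain $\hat z$ by merging at level $d$. For $j\ge1$, compute $z_j$ by the direct run for $(j,d)$, and only when it is inspected.

**Step 3.** If $\|r(\hat z)\|\le\eta$, return $\hat z$. Otherwise, if $\|r(\hat z)\|>5d/4$, stop and report failure.

**Step 4.** Set $d=\frac23\|r(\hat z)\|$ and obtain $z_1,\dots,z_m$ from Algorithm 2.3. Obtain a new $\hat z$ by merging $z_0,\dots,z_m$ at level $d$. Go to Step 3.

## 3 Analysis of the algorithm

We begin with the only property of a run that the rest of the analysis needs.

**Lemma 3.1.** *The output of Algorithm 2.1 satisfies $\ell(x^\circ)\le\Psi(x^\circ,Kx^\circ)$ for all $x^\circ$, and*

$$\Psi(z)+\langle v,r\rangle+a\big(\|e\|^2+\|r\|^2\big)\le\ell(u). \tag{3.1}$$

*The run uses $\mathcal O(1+a)$ $K$-calls and $\mathcal O(I+\sqrt{aM^3})$ evaluations of the $\varphi_i$ and their gradients. Its number of $g$-calls is of the order of the sum of these bounds.*

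*Proof.* The counts follow from the definition of the $n_i$, which also gives $\sum_{i\ge0}c_i\le1/(2a)$. The function $\ell$ is a minorant because it is built from subgradient inequalities; note that $y_l\in\partial(\lambda f)(w_l)$.

Fix $x^\circ$ and $y^\circ$. Put $q_{i,l}=x_{i,l}-x_{i,l-1}$ and

$$S_i=\sum_{l=1}^{n_i}\Big(\Delta_{i,l}\langle s_{i,l},x_{i,l}-x^\circ\rangle+\frac{c_i}2\|q_{i,l}\|^2\Big).$$

*The term $g$.* By convexity,

$$\lambda g(x)-\ell_g(x^\circ)\le\int_0^1\langle\chi(t),x(t)-x^\circ\rangle\,dt.$$

By (2.1), $\chi(t)=-\sum_i\big(s_{i,l}+\frac{c_i}{\Delta_{i,l}}(x(t)-x_{i,l-1})\big)$. Apply Jensen's inequality on block $(i,l)$ to the convex function $\langle\cdot-x_{i,l-1},\cdot-x^\circ\rangle$, and then use (1.8). This gives

$$\begin{aligned}\lambda g(x)-\ell_g(x^\circ)&\le-\sum_{i,l}\big(\Delta_{i,l}\langle s_{i,l},x_{i,l}-x^\circ\rangle+c_i\langle q_{i,l},x_{i,l}-x^\circ\rangle\big)\\&\le-\sum_{i=0}^IS_i+\frac1{4a}\|u-x^\circ\|^2.\end{aligned} \tag{3.2}$$

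*The smooth terms.* Fix $i\ge1$ and omit it from the double subscripts. Let $X_l$ be the mean of the path on $[0,t_l)$, with $X_0=u$, and let $T_l$ be the linearization of $\varphi_i$ at $\xi_l$. We have

$$X_l-\xi_l=(\Delta_l/t_l)\,q_l,\qquad t_lX_l=t_{l-1}X_{l-1}+\Delta_lx_l,\qquad L_i\Delta_l^2/t_l\le c_i.$$

The descent lemma and $T_l\le\varphi_i$ yield

$$t_l\varphi_i(X_l)\le t_lT_l(X_l)+\frac{c_i}2\|q_l\|^2\le t_{l-1}\varphi_i(X_{l-1})+\Delta_lT_l(x_l)+\frac{c_i}2\|q_l\|^2.$$

Summing over $l$, we obtain

$$\varphi_i(x)-\ell_i(x^\circ)\le S_i. \tag{3.3}$$

*The term $f$.* Omit the index $0$ in the same way and write $n=n_0$. By convexity,

$$\lambda f(w)+\langle y^\circ,r\rangle-\ell_0(x^\circ)\le c_0\sum_l\big(\langle s_l,x_l-x^\circ\rangle+\langle y^\circ-y_l,Kx_l-w_l\rangle\big).$$

Here $Kx_l-w_l=y_l-y_{l-1}+K(q_l-q_{l-1})$, with $q_0=0$. By (1.8) and summation by parts,

$$\begin{aligned}\sum_l\langle y^\circ-y_l,Kx_l-w_l\rangle={}&\tfrac12\|y^\circ-v\|^2-\tfrac12\|y^\circ-y_n\|^2-\tfrac12\sum_{l=1}^n\|y_l-y_{l-1}\|^2\\&+\langle y^\circ-y_n,Kq_n\rangle+\sum_{l=1}^{n-1}\langle y_{l+1}-y_l,Kq_l\rangle.\end{aligned}$$

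Since $\|K\|\le1$, Young's inequality bounds this by $\frac12\|y^\circ-v\|^2+\frac12\sum_l\|q_l\|^2$. Therefore

$$\lambda f(w)+\langle y^\circ,r\rangle-\ell_0(x^\circ)\le S_0+\frac1{4a}\|y^\circ-v\|^2. \tag{3.4}$$

Adding (3.2), (3.3) for all $i\ge1$, and (3.4) gives

$$\Psi(z)+\langle y^\circ,r\rangle-\ell(x^\circ)\le\frac1{4a}\big(\|x^\circ-u\|^2+\|y^\circ-v\|^2\big).$$

The choice $x^\circ=u-2ae$, $y^\circ=v+2ar$ proves (3.1). □

**Lemma 3.2.** (i) *The direct run for $(j,d)$ returns a $(j,d)$-good point. It uses $\mathcal O(1+1/d)$ $K$-calls and $\mathcal O(1+\sqrt{L'/d})$ $h$-calls.*

(ii) *Suppose that $z_j$ is $(j,d)$-good for each $j$ and that $z_0$ is superoptimal. Then Algorithm 2.2 returns a superoptimal point $\hat z$. If $\nu_m\ge5\Lambda'$, then $\|r(\hat z)\|\le\max\{5d/4,\eta\}$.*

*Proof.* (i) Since $\|\bar x\|\le1$, we have $\ell(0)\le\ell(\bar x)+\|e\|\le\Phi^*/\nu_j+\|e\|$. Hence (3.1) gives

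$$\frac{\Phi(z)-\Phi^*}{\nu_j}+\|r\|\le\big(\|e\|-a\|e\|^2\big)+\big(\|r\|-a\|r\|^2\big)\le\frac1{2a}=d.$$

The counts follow from Lemma 3.1.

(ii) The case $\rho_0\le d$ is immediate. If $z_m$ is returned, then $\rho_m>d$, so (1.10) shows that $z_m$ is superoptimal. If moreover $\rho_m>\max\{5d/4,\eta\}$, then (1.10) and (1.4) give

$$\nu_m\rho_m/5<\nu_m(\rho_m-d)\le\Phi^*-\Phi(z_m)\le\Lambda'\rho_m,$$

which is impossible when $\nu_m\ge5\Lambda'$.

In the remaining case, convexity and the choice of $\vartheta$ give

$$\Phi(\hat z)-\Phi^*\le\vartheta\nu_j(d-\rho_j)+(1-\vartheta)\tfrac54\nu_j(d-\rho_{j+1})=0$$

and

$$\|r(\hat z)\|\le\vartheta\rho_j+(1-\vartheta)\rho_{j+1}=d+\tfrac14(1-\vartheta)(d-\rho_{j+1})\le\tfrac54d.\qquad\square$$

We next show that the scores in the shared search certify what they are meant to.

**Lemma 3.3.** *Let $\hat z$ be superoptimal with $\|r(\hat z)\|=3d/2$. Then each point $z_j$ returned by Algorithm 2.3 is $(j,d)$-good.*

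*Proof.* Suppose that $\hat z$ is not $(j,d)$-good, so that $\Phi^*<\hat\Phi+\nu_jd/2$. In every round, Lemma 3.1 and (2.5) give $\ell(\bar x)\le\lambda\Phi^*$. As $ad=2b$, it follows that $a\ell(\bar x)\le a\lambda\hat\Phi+b\lambda\nu_j$. Consequently,

$$\alpha_j\le a\langle e,u_j-\bar x\rangle-\frac{a^2}2\|e\|^2\le\frac12\|u_j-\bar x\|^2-\frac12\|\Pi(u_j-ae)-\bar x\|^2.$$

Summing over the rounds with $\alpha_j>0$ gives $A_j\le\frac12\|\bar x\|^2\le\frac12$. Thus $A_j>\frac12$ implies that $\hat z$ is $(j,d)$-good.

If $A_j\le\frac12$ at termination, then $B_j>\frac32$. Fix $y$ with $\|y\|\le1$ and consider

$$E=B_j+\frac12\|v_j-y\|^2+a\theta_j\Big(\frac{\Phi(\zeta_j)-\hat\Phi}{\nu_j}+\langle y,r(\zeta_j)\rangle-d\Big).$$

Initially $E\le\frac12+\frac ab\cdot\frac d2=\frac32$. It changes only in rounds with $\beta_j>0$. By (2.5) and the nonexpansiveness of $\Pi$, its change in such a round is at most

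$$\beta_j+a\langle v_j-y,r\rangle+\frac{a^2}2\|r\|^2+a\Big(\frac{\Phi_j(z)-\hat\Phi}{\nu_j}+\langle y,r\rangle-d\Big),$$

which is zero by (2.4). So $E\le\frac32<B_j$ at termination, and the expression in parentheses in $E$ is negative. Maximizing over $y$ gives

$$\Phi(\zeta_j)+\nu_j(\|r(\zeta_j)\|-d)\le\hat\Phi\le\Phi^*.\qquad\square$$

The following lemma is the core of the paper. A round has $a=1/(2k^2d)$, so its leading cost is of the order of $1/k^2$ times that of a direct run. The lemma shows that $\mathcal O(k^2)$ rounds finish all $m$ indices.

**Lemma 3.4.** *Algorithm 2.3 stops after at most $200k^2$ rounds. It uses $\mathcal O(1/d+k^2)$ $K$-calls and $\mathcal O(\sqrt{L'/d}+k^2\ln k)$ $h$-calls.*

*Proof.* Put $\gamma=1/k$, so that $b=\gamma^2/4$. Call a round *exceptional* if some active small index has $\beta_j>\gamma$, and *regular* otherwise. There are fewer than $9\ln k$ small indices. Each causes at most $3k/2+1\le2k$ exceptional rounds before it becomes inactive. So there are at most $18k\ln k\le7k^2$ exceptional rounds.

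Consider a regular round, and let $G_j=\alpha_j^++\beta_j^+$. We claim that

$$\sum_{j\in J}\pi_j\min\{G_j,\gamma\}\ge\frac{\gamma^2}{32}. \tag{3.5}$$

Put

$$\rho=a\sqrt{\|e\|^2+\|r\|^2},\qquad\mu=\frac{\gamma^2}8+\frac{\rho^2}4,\qquad U=\gamma+2\rho+\frac{\rho^2}4.$$

Then $\gamma U\le2\gamma^2+2\rho^2\le16\mu$.

We first record a sufficient condition for (3.5). Let $\pi'$ be $\pi^-$ or $\pi^+$. Suppose that there are numbers $X_j$ on the support of $\pi'$ such that

$$X_j\le\min\{G_j,U\}\qquad\text{and}\qquad\sum_j\pi_j'X_j\ge\mu. \tag{3.6}$$

Since $U\ge\gamma$, we have $\min\{G_j,\gamma\}\ge\gamma X_j/U$. Also $\pi_j\ge\pi'_j/2$. The sum in (3.5) is therefore at least $\gamma\mu/(2U)\ge\gamma^2/32$.

Now define

$$\bar\alpha=a\big(\ell(u)-\lambda\hat\Phi\big)-b-\frac{a^2}2\|e\|^2,\qquad\bar\beta=\sum_j\pi_j^+\beta_j.$$

The vector $\pi^+$ is supported on $\{j\ge j_*\}$, so $\lambda\nu_j\le1$ for $j\le j_*$. By (2.3),

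$$\alpha_j\ge\bar\alpha+a\langle e,u_j-u\rangle\qquad\text{for active }j\le j_*. \tag{3.7}$$

By (2.2), (2.4) and (3.1),

$$\bar\alpha+\bar\beta=b+a\big(\ell(u)-\Psi(z)-\langle v,r\rangle\big)-\frac{\rho^2}2\ge b+\frac{\rho^2}2=2\mu.$$

Hence one of the following three cases occurs.

*Case 1: $\bar\alpha\ge\mu$.* Take $\pi'=\pi^-$ and $X_j=\mu+a\langle e,u_j-u\rangle$. These numbers have mean $\mu$. By (3.7), $X_j\le\alpha_j\le G_j$. Since $u_j$ and $u$ lie in the unit ball, $X_j\le\mu+2\rho\le U$. So (3.6) holds.

*Case 2: $\bar\beta\ge\mu$, and $\beta_j\le U$ for all active $j\ge j_*$.* Then (3.6) holds with $\pi'=\pi^+$ and $X_j=\beta_j$.

*Case 3: $\beta_j>U$ for some active $j\ge j_*$.* The round is regular, so $j$ is large and $\Phi_j=\Phi$. From (2.4),

$$\frac a{\nu_j}\big(\hat\Phi-\Phi(z)\big)>U-2b-\rho>0.$$

Every active $i\le j_*$ has $\nu_i\le\nu_j$ and $\Phi_i(z)\le\Phi(z)$. It follows that

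$$\beta_i\ge\beta_j-a\langle v_i-v_j,r\rangle\ge\beta_j-2\rho>\gamma.$$

These indices have $\pi$-mass at least $\frac12$, so the sum in (3.5) is at least $\gamma/2$.

This proves (3.5). Now let $W=\sum_{j\in J}e^{-k(A_j+B_j)}$. Initially $W=m\le e^k$. The quantity $W$ never increases, and $W\ge e^{-2k}$ as long as $J$ is nonempty. For $G\ge0$ we have $e^{-kG}\le1-\frac k2\min\{G,\gamma\}$. By (3.5), each regular round thus multiplies $W$ by at most $1-1/(64k)$. There are at most $192k^2+1$ regular rounds, and so at most $200k^2$ rounds in all.

In each round, $I=\mathcal O(\ln k)$ and

$$M\le(bL')^{1/3}\Big(4^{1/3}+\sum_{j\ge1}(4/5)^{j/3}\Big)\le15\,(bL')^{1/3}.$$

By Lemma 3.1, a round needs $\mathcal O(1+b/d)$ $K$-calls and $\mathcal O(\ln k+b\sqrt{L'/d})$ $h$-calls. The gains need only $\mathcal O(\ln k)$ further values of $h$, because all large indices share one function. Multiplying by $200k^2=50/b$ completes the proof. □

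We can now prove the main result. It is stated in the original variables.

**Theorem 3.5.** *Let Assumption 1.1 hold. Let $R\ge\|\bar x-x_0\|$ and $\kappa\ge\|K\|$ be positive, let $\varepsilon,\delta>0$ and $m\ge1$, and put $k=\max\{2,\ln m\}$.*

(i) *Algorithm 2.4 stops after*

$$\mathcal O\big(R\sqrt{L/\varepsilon}+k^2\ln^2k\big)\ \ h\text{-calls}\qquad\text{and}\qquad\mathcal O\big(\kappa R/\delta+k^2\ln k\big)\ \ K\text{-calls}.$$

*Its number of $g$-calls is of the order of the sum of these bounds.*

(ii) *Any point that it returns is an $(\varepsilon,\delta)$-solution.*

(iii) *It does not report failure if $(5/4)^m\ge5\Lambda\delta/\varepsilon$.*

*Proof.* By Lemma 3.2(i), $\Phi(z_0)+\|r(z_0)\|-\eta/2\le\Phi^*$. If Step 1 returns $z_0$, it is therefore an $(\eta,\eta)$-solution of the normalized problem. Otherwise, $z_0$ is superoptimal and $(0,d)$-good for every $d\ge\eta/2$.

Every level $d$ used afterwards exceeds $2\eta/3$. By induction, Lemmas 3.2 and 3.3 show that each $\hat z$ is superoptimal. This proves (ii). If $\nu_m\ge5\Lambda'$, then $\|r(\hat z)\|\le\max\{5d/4,\eta\}$ at every visit to Step 3. Together with (1.9), this proves (iii).

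It remains to count the calls. Step 1 is one direct run at level $\eta/2$. Step 2 consists of $\mathcal O(k)$ direct runs at level $k^2\eta$. Together they use $\mathcal O(1/\eta+k)$ $K$-calls and $\mathcal O(\sqrt{L'/\eta}+k)$ $h$-calls.

The failure test ensures that each execution of Step 4 multiplies $d$ by at most $5/6$. Since $2\eta/3<d\le k^2\eta$, there are $\mathcal O(\ln k)$ executions. Over them,

$$\sum1/d=\mathcal O(1/\eta),\qquad\sum d^{-1/2}=\mathcal O(\eta^{-1/2}).$$

By Lemma 3.4, they use $\mathcal O(1/\eta+k^2\ln k)$ $K$-calls and $\mathcal O(\sqrt{L'/\eta}+k^2\ln^2k)$ $h$-calls. The bound on $g$-calls follows from Lemma 3.1. Now (i) follows from (1.9). □

Taking the least $m\ge1$ with $(5/4)^m\ge5\bar\Lambda\delta/\varepsilon$ gives (1.6). The shared search stores $\mathcal O(m)$ vectors and updates each of them $\mathcal O(k^2\ln k)$ times in total.

In terms of rates, we obtain the following statement, in which the algorithm receives no information about the dual problem.

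**Corollary 3.6.** *In the setting of Theorem 3.5, let $L>0$, and run Algorithm 2.4 with $\varepsilon=LR^2/N^2$, $\delta=\kappa R/N$ and $m=N$. Suppose that*

$$(5/4)^N\ge5N^2\,\frac{\kappa R\|y\|+\Phi^*-D(y)}{LR^2}$$

*for some $y$, as is the case for all sufficiently large $N$. Then $\mathcal O(N)$ oracle calls produce a point $z$ with*

$$\Phi(z)-\Phi^*\le\frac{LR^2}{N^2},\qquad\|r(z)\|\le\frac{\kappa R}N.$$

*If a multiplier $\bar y$ exists, then also $|\Phi(z)-\Phi^*|\le\max\{LR^2/N^2,\ \kappa R\|\bar y\|/N\}$.*

*Proof.* By (1.5), the condition in Theorem 3.5(iii) holds. Also $k^3=\mathcal O(N)$. The last claim follows from $\Phi(z)\ge\Phi^*-\|\bar y\|\|r(z)\|$. □

## 4 Analysis of an adaptive variant

The authors of [21] ask how to avoid the constants $\|K\|$ and $L$, and adaptive step sizes for (1.7) have since been developed [17]. Here these constants can be removed without changing the order of the total complexity.

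The reason is that (3.1) involves only computed quantities. We call Algorithm 2.4 *guarded* if it checks (3.1) after every run and reports failure as soon as a check fails.

**Algorithm 4.1 (Adaptive variant).** For $N=1,2,4,\dots$, run the guarded algorithm with $m=\lceil\exp(N^{1/3})\rceil$ in one of two modes.

**Mode (a).** A bound $R\ge\|\bar x-x_0\|$ with $R>0$ is known. Use $N\delta/R$ in place of $\kappa$ and $N^2\varepsilon/R^2$ in place of $L$. Stop as soon as a point is returned.

**Mode (b).** The constant $L$ and a positive bound $\kappa\ge\|K\|$ are known. Use $N/(\kappa/\delta+\sqrt{L/\varepsilon})$ in place of $R$. Among the points returned so far, keep one with the least value of $\Phi$.

**Theorem 4.2.** *Let Assumption 1.1 hold, and put $k_*=\ln\ln(16+\Lambda\delta/\varepsilon)$. In mode (a), Algorithm 4.1 stops with an $(\varepsilon,\delta)$-solution after*

$$\mathcal O\Big(R\sqrt{L/\varepsilon}+\frac{\|K\|R}\delta+k_*^3\Big) \tag{4.1}$$

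*oracle calls in total. In mode (b), the point kept is an $(\varepsilon,\delta)$-solution from some time on. That time is bounded by (4.1), with $\|\bar x-x_0\|$ in place of $R$ and $\kappa$ in place of $\|K\|$.*

*Proof.* The validity of $\kappa$ and $L$ is used in Section 3 only to establish (3.1). The minorant property of $\ell$ and the inequalities (2.5) rely on convexity alone. The validity of $R$, and the superoptimality of $\hat z$, are not used in Lemma 3.4 or in counting the executions of Step 4.

Hence a guarded execution always obeys Theorem 3.5(i) with the supplied constants, and it costs $\mathcal O(N)$ calls. Any point that it returns has $\|r(z)\|\le\delta$. If the supplied $R$ is valid, that point is an $(\varepsilon,\delta)$-solution.

All supplied constants are valid, and the condition in Theorem 3.5(iii) holds, once $N$ exceeds a quantity of the order (4.1). The corresponding execution returns an $(\varepsilon,\delta)$-solution. The costs up to that execution form a geometric sum.

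In mode (a), any point returned earlier is also an $(\varepsilon,\delta)$-solution. In mode (b), every candidate satisfies the feasibility tolerance, so keeping the least value of $\Phi$ preserves (1.3). □

Mode (b) has no stopping test. In both modes, the stated choice of $m$ saves oracle calls but requires superpolynomial storage in $N$. The choice $m=N$ avoids this. The same proof then gives (4.1) with $\ln(16+\Lambda\delta/\varepsilon)$ in place of $k_*^3$.

## 5 Lower bounds and examples

The leading terms cannot be improved, even for problems with a zero multiplier. We use two classical results; see Nemirovsky [13]. There is an absolute constant $c>0$ such that, in sufficiently large dimension, the following hold for every deterministic method.

- If the method makes $n$ evaluations of $h$ and $\nabla h$, then there is a convex $h$ with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$, for which its output satisfies $h(x)-\min h\ge cLR^2/(n+1)^2$.
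- If the method makes $n$ products with $K$ or $K^\top$, then there is a system $Kx=b$ with $\|K\|\le\kappa$ and a solution within distance $R$ of $x_0$, for which its output satisfies $\|Kx-b\|\ge c\kappa R/(n+1)$.

**Proposition 5.1.** *Suppose that a deterministic method finds an $(\varepsilon,\delta)$-solution of every problem with the parameters $L,\kappa,R$ and with $\Lambda=0$, in every dimension. In the worst case it needs at least $R\sqrt{cL/\varepsilon}-1$ $h$-calls. In the worst case it also needs at least $c\kappa R/\delta-1$ products with $K$ or $K^\top$.*

*Proof.* For the first bound, take $f=0$, $g=0$ and $K=0$. For the second, take $h=g=0$ and $f=\iota_{\{b\}}$. In both cases $\bar y=0$ is a multiplier. □

The following examples show that no fixed choice of parameters gives E-GRPDA a comparable guarantee. In both, $p=q=1$, $K=1$, $h=0$ and $f=\iota_{\{0\}}$, so that $\bar x=0$. We start (1.7) from $x_0=x_0^c=1$ and $y_0=0$, with any $\tau,\sigma>0$ and $\psi>1$. The feasibility violation of the averaged iterate is $|\tilde x_N|$, where $\tilde x_N=\frac1N\sum_{n=1}^Nx_n$.

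**Example 5.2 (A large multiplier).** Let $g(x)=-\Gamma x+\iota_{[-1,1]}(x)$ with $\Gamma>0$. The constraint qualification of [21] holds, and $\bar y=\Gamma$. By induction, $x_n=1$ and $y_n=n\sigma$ for all $n\le\Gamma/\sigma$. The violation therefore equals $1$ during the first $\lfloor\Gamma/\sigma\rfloor$ iterations. In (1.6), $\Gamma$ enters only through a double logarithm.

**Example 5.3 (No multiplier).** Let $g(x)=-2\sqrt x$ for $x\ge0$, and $g(x)=+\infty$ otherwise. Then $D(y)=-1/y$ for $y>0$, and $D(y)=-\infty$ otherwise. So Assumption 1.1 holds, but there is no multiplier.

All $x_n$ and $x_n^c$ are positive. For $n<N$, the optimality condition of the proximal step gives

$$x_{n+1}^{-1/2}\le y_n+x_{n+1}/\tau\le(\sigma+1/\tau)\,N\tilde x_N.$$

Solving for $x_{n+1}$ and averaging, we obtain

$$\tilde x_N\ge\big((\sigma+1/\tau)N\big)^{-2/3}.$$

Thus the $\mathcal O(1/N)$ rate of [21] fails here for all step sizes. On the other hand, $\Lambda=2/\sqrt\delta$. With $m$ of order $N$, Algorithm 2.4 attains violation $1/N$ and objective excess at most $2^{-N}$ in $\mathcal O(N)$ calls.

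## 6 Conclusions

For solvable problems (1.1) with a feasible dual, the one-sided function value residual and the feasibility violation can be reduced at their separate optimal rates. Gradients pay for the first tolerance, and products with $K$ pay for the second. The dual problem affects the oracle count only through an additive term that is polynomial in a double logarithm. No multiplier has to exist, and no ratio of primal and dual step sizes has to be tuned.

The absolute constants in our proof are large, and we make no claim about numerical performance. We have not shown that the additive term is necessary. It also remains to be seen whether the multiplicative search factor can be removed for general smooth convex constraints, where the argument used here for the linear constraint does not apply directly.

## References

[1] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy, Practical large-scale linear programming using primal-dual hybrid gradient, in: *Advances in Neural Information Processing Systems* 34, 2021.

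[2] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander and S. Roy, Level-set methods for convex optimization, *Mathematical Programming* 174 (2019) 359–390.

[3] Y. Carmon and O. Hinder, Making SGD parameter-free, in: *Conference on Learning Theory*, 2022.

[4] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *Journal of Mathematical Imaging and Vision* 40 (2011) 120–145.

[5] Y. Chen, G. Lan and Y. Ouyang, Optimal primal-dual methods for a class of saddle point problems, *SIAM Journal on Optimization* 24 (2014) 1779–1814.

[6] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *Journal of Optimization Theory and Applications* 158 (2013) 460–479.

[7] S. Dai and M. Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, arXiv:2606.21482, 2026.

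[8] N. He, A. Juditsky and A. Nemirovski, Mirror Prox algorithm for multi-term composite minimization and semi-separable problems, *Computational Optimization and Applications* 61 (2015) 275–319.

[9] G. Lan and Y. Ouyang, Accelerated gradient sliding for structured convex optimization, *Computational Optimization and Applications* 82 (2022) 361–394.

[10] G. Lan, Y. Ouyang and Y. Zhou, Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization, *SIAM Journal on Optimization* 33 (2023).

[11] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, New variants of bundle methods, *Mathematical Programming* 69 (1995) 111–147.

[12] N. Littlestone and M.K. Warmuth, The weighted majority algorithm, *Information and Computation* 108 (1994) 212–261.

[13] A.S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* 8 (1992) 153–175.

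[14] Y. Nesterov, *Lectures on Convex Optimization*, 2nd edition, Springer, 2018.

[15] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Mathematical Programming* 185 (2021) 1–35.

[16] R.L. Rivest, A.R. Meyer, D.J. Kleitman, K. Winklmann and J. Spencer, Coping with errors in binary search procedures, *Journal of Computer and System Sciences* 20 (1980) 396–404.

[17] S. Soe, M.K. Tam and V. Vetrivel, The golden ratio primal-dual algorithm with two new stepsize rules for convex-concave saddle point problems, arXiv:2502.17918, 2025.

[18] M.V. Solodov and B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Analysis* 7 (1999) 323–345.

[19] T. van Erven and W.M. Koolen, MetaGrad: multiple learning rates in online learning, in: *Advances in Neural Information Processing Systems* 29, 2016.

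[20] M. Yan, A new primal-dual algorithm for minimizing the sum of three functions with a linear operator, *Journal of Scientific Computing* 76 (2018) 1698–1717.

[21] D. Zhou, X. Chang and J. Yang, A new primal-dual algorithm for structured convex optimization involving a Lipschitzian term, *Pacific Journal of Optimization* 18 (2022) 497–517.
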